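# Non-Private Pre-Processing for Arbitrary Private Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Sanyal and Schölkopf bounded the privacy cost of non-private, data-dependent pre-processing when the downstream algorithm satisfies an extra condition, Smooth Rényi Differential Privacy (SRDP). We remove this condition by adding Gaussian noise of scale $\sigma$ to the pre-processed records. If changing one individual displaces the other records by a total distance $\tau$, then every downstream algorithm protects that individual as well as it protects a group of $\lceil \tau/(\sigma\sqrt{2\pi})\rceil+3$ records, however many records are displaced. The proof rests on a new coupling of two Gaussian vectors in which the number of differing coordinates is bounded almost surely. Its bound is optimal up to an additive 2. We also show that some modification of the pipeline is necessary, and that Gaussian noise is asymptotically optimal, including the constant, among all ways of randomizing the pre-processed data.

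## 1 Introduction

Differential Privacy (DP) limits what the output of an algorithm reveals about any one input record. The input, however, has usually been imputed, quantized or projected using statistics of the same data. One individual then influences many input records, and the guarantee of the algorithm no longer describes the pipeline.

Group privacy gives a valid bound, but it charges in full for every affected record, however little that record moves. Hu et al. (2024) charge instead for the total distance moved. Their main theorem requires the private algorithm to be SRDP, meaning that its output distribution changes little when all records move slightly. They verify this mechanism by mechanism, under Lipschitz and smoothness assumptions. These assumptions fail for histograms, threshold counts, decision trees, gradient descent on ReLU networks, and synthetic data built from binned marginals. Hu et al. list private data synthesis among their open directions. We therefore ask:

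> *Can stable pre-processing be made safe for every private algorithm, without looking inside the algorithm?*

It can, by *dithering*: adding independent Gaussian noise to each pre-processed record.

1. We prove that two dithered datasets can be coupled so that they **always** differ in few records (Theorem 1). Consequently every Rényi DP algorithm becomes SRDP after dithering (Theorem 2).
2. We obtain a privacy theorem for pre-processed pipelines with no smoothness hypothesis (Theorem 3). It holds at every Rényi order and introduces no failure probability. When the algorithm is already smooth, it also retains the guarantee of Hu et al.
3. We prove matching lower bounds. Without modifying the pipeline, group privacy cannot be improved (Proposition 4). No other randomization, even one correlated across records, gives an asymptotically better trade-off between distortion and privacy (Theorem 5 and Corollary 6).

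**Related Work.** The closest result is that of Hu et al. (2024), restated below as Theorem A. For algorithms without SRDP, the only general guarantee we know of is group privacy, which Das et al. (2022) apply to imputation. Debenedetti et al. (2024) and Ganev et al. (2025) document leakage caused by pre-processing.

Several of our ingredients have precedents. Lecuyer et al. (2019) use Gaussian input noise to make an arbitrary function stable. Couplings are combined with group privacy by Balle et al. (2018) for subsampling, and by Karwa and Vadhan (2018) and Acharya et al. (2018) for lower bounds. Imola et al. (2024) use a coupling and a tail bound in a black-box reduction for metric privacy, at the cost of an additive $\delta$. Song et al. (2017) calibrate noise to the $\infty$-Wasserstein distance, that is, to an almost-sure coupling bound. Our new ingredient is such an almost-sure bound for Gaussians in the Hamming metric. The usual record-by-record coupling controls the Hamming distance only in expectation or with high probability.

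## 2 Preliminaries

Datasets are ordered $n$-tuples. Raw records lie in a set $\mathcal X$. Pre-processed records lie in a closed convex set $\mathcal Y\subseteq\mathbb R^d$, for example the unit ball. We write $d_H$ for the number of differing records and $d_{12}(x,x')=\sum_i\|x_i-x_i'\|_2$. Two datasets are neighbors if $d_H\le 1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Known results are labelled with letters.

### 2.1 Privacy notions

Let $D_\alpha$ be the Rényi divergence of order $\alpha>1$.

**Definition 1 (RDP and SRDP).** The *group profile* of an algorithm $\mathcal A$ on $\mathcal Y^n$ is
$$\varepsilon_k(\alpha)=\sup_{d_H(x,x')\le k}D_\alpha(\mathcal A(x)\,\|\,\mathcal A(x')).$$
The algorithm is $(\alpha,\varepsilon(\alpha))$-RDP if $\varepsilon_1(\alpha)\le\varepsilon(\alpha)$ for all $\alpha$ (Mironov, 2017). It is $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP if the same divergence is at most $\tilde\varepsilon(\alpha,\tau)$ whenever $d_{12}(x,x')\le\tau$ (Hu et al., 2024).

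The case $\varepsilon(\alpha)=\alpha\rho$ is called $\rho$-zCDP, and then $\varepsilon_k(\alpha)\le k^2\alpha\rho$ (Bun and Steinke, 2016). For a general RDP algorithm, a standard induction (Appendix B) gives
$$\varepsilon_k(\alpha)\le\Big(k+\frac{k-1}{2(\alpha-1)}\Big)\,\varepsilon(k\alpha).\tag{1}$$

Let $q,q'$ be the probabilities of an arbitrary output event on two neighbors. An algorithm is $(\varepsilon,\delta)$-DP if always $q\le e^\varepsilon q'+\delta$, and $\varepsilon$-DP if this holds with $\delta=0$. It is $\varepsilon$-Gaussian DP, or $\varepsilon$-GDP, if always $q\le\Phi(\Phi^{-1}(q')+\varepsilon)$ (Dong et al., 2022).

### 2.2 Pre-processed pipelines

A pre-processing algorithm $\pi$ maps a dataset $S$ to a function $\pi_S:\mathcal X\to\mathcal Y$. The pipeline $\mathcal A\circ\pi$ runs $\mathcal A$ on $\pi_S(S)$.

**Definition 2 (Sensitivities).** Let $\mathcal L$ be a collection of raw datasets. The algorithm $\pi$ has sensitivities $(\Delta_2,\Delta_\infty)$ over $\mathcal L$ if, for all neighbors $S,S'\in\mathcal L$, the maps $\pi_S$ and $\pi_{S'}$ disagree on at most $\Delta_\infty$ of the shared records, and by Euclidean distance at most $\Delta_2$ on each.

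A pipeline is private *over $\mathcal L$* if its guarantee holds for neighbors in $\mathcal L$. Guarantees of $\mathcal A$ itself are assumed on all of $\mathcal Y^n$.

**Theorem A (Hu et al., 2024, Theorem 2).** Let $\mathcal A$ be $(\alpha,\varepsilon(\alpha))$-RDP and $(\alpha,\tilde\varepsilon(\alpha,\tau))$-SRDP. For $c\ge1$, put
$$B_1(c)=\frac{c\alpha-1}{c(\alpha-1)}\,\tilde\varepsilon(c\alpha,\Delta_2\Delta_\infty)+\varepsilon\Big(\frac{c\alpha-1}{c-1}\Big),$$
$$B_2(c)=\frac{c\alpha-1}{c(\alpha-1)}\,\varepsilon(c\alpha)+\tilde\varepsilon\Big(\frac{c\alpha-1}{c-1},\Delta_2\Delta_\infty\Big).$$
Then $\mathcal A\circ\pi$ is $(\alpha,\max\{B_1(c_1),B_2(c_2)\})$-RDP over $\mathcal L$ for all $c_1,c_2\ge1$.

## 3 Main Results

We first show that dithering makes any private algorithm smooth, and then apply this to pipelines.

### 3.1 Smoothness from dithering

**Definition 3 (Dithering).** Let $\Pi$ be the Euclidean projection onto $\mathcal Y$. For $\sigma\ge0$, define
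$$\mathcal A_\sigma(x)=\mathcal A\big(\Pi(x_1+\sigma Z_1),\dots,\Pi(x_n+\sigma Z_n)\big),$$
where the $Z_i\sim\mathcal N(0,I_d)$ are independent and are not released.

Thus $\mathcal A_0=\mathcal A$, and each record moves by at most $\sigma\sqrt d$ in expectation. For $\sigma>0$, set
$$\lambda_\sigma(x,x')=\sum_{i=1}^n\min\Big\{1,\frac{\|x_i-x_i'\|_2}{\sigma\sqrt{2\pi}}\Big\}.$$

**Theorem 1 (Almost-sure coupling).** For all $x,x'\in(\mathbb R^d)^n$ and $\sigma>0$, there is a coupling of $Y\sim\mathcal N(x,\sigma^2I)$ and $Y'\sim\mathcal N(x',\sigma^2I)$ such that, with probability one,
$$d_H(Y,Y')\le\lceil\lambda_\sigma(x,x')\rceil+2.$$

The bound is optimal up to the additive 2. Every coupling has $\mathbb E\,d_H\ge\sum_i\big(2\Phi(\|x_i-x_i'\|_2/2\sigma)-1\big)$, the sum of the total variation distances. This sum tends to $\lambda_\sigma$ when a fixed total displacement is spread evenly over more and more records. The choice of noise also matters. With independent uniform noise on an interval, all displaced records leave the support of the other distribution together with positive probability.

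*Proof sketch.* By Strassen's theorem, it suffices to compare the mass of a set under one Gaussian with the mass of its Hamming neighborhood under the other. We move the mean in $\lceil\lambda_\sigma\rceil+1$ steps and give up one layer of the neighborhood at each step. Mass can enter the current neighborhood only along coordinate lines that cross its boundary. A sharp one-dimensional inequality charges this inflow to the two layers that the line meets. No line meets three layers, so nothing is charged twice. Appendix A gives the full proof.

**Theorem 2 (Every dithered algorithm is smooth).** Let $\sigma>0$, let $x,x'\in\mathcal Y^n$, and put $k=\lceil\lambda_\sigma(x,x')\rceil+2$.

- **(a)** For every algorithm $\mathcal A$ and every $\alpha>1$, we have $D_\alpha(\mathcal A_\sigma(x)\|\mathcal A_\sigma(x'))\le\varepsilon_k(\alpha)$. Any $(\varepsilon,\delta)$ guarantee of $\mathcal A$ for groups of size $k$ also holds for this pair. In particular, $\mathcal A_\sigma$ is SRDP with parameter $\varepsilon_{\lceil\tau/(\sigma\sqrt{2\pi})\rceil+2}(\alpha)$.
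- **(b)** If $\mathcal A$ is $\varepsilon$-DP or $\varepsilon$-GDP, then the pair $\mathcal A_\sigma(x),\mathcal A_\sigma(x')$ satisfies the same notion with parameter $\varepsilon\,\lambda_\sigma(x,x')$.

Coupling each record independently does not prove (a). Suppose $p$ records are displaced equally and $\lambda_\sigma$ is fixed. The independent coupling changes all of them with probability $e^{-O(p\log p)}$. For a $\rho$-zCDP algorithm, this event enters the bound on $e^{(\alpha-1)D_\alpha}$ with weight $e^{(\alpha-1)\alpha\rho p^2}$. The resulting bound on $D_\alpha$ still grows like $p^2$.

### 3.2 Privacy of dithered pipelines

**Theorem 3 (Main theorem).** Let $\mathcal A$ be any $(\alpha,\varepsilon(\alpha))$-RDP algorithm, and let $\pi$ have sensitivities $(\Delta_2,\Delta_\infty)$ over $\mathcal L$. For $\sigma>0$, put
$$\lambda=\frac{\Delta_2\Delta_\infty}{\sigma\sqrt{2\pi}},\qquad k=\lceil\lambda\rceil+3 .$$

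- **(a)** The pipeline $\mathcal A_\sigma\circ\pi$ is $(\alpha,\widehat\varepsilon(\alpha))$-RDP over $\mathcal L$, where
$$\widehat\varepsilon(\alpha)=\min\Big\{\varepsilon_k(\alpha),\ \ \varepsilon(\alpha)+\frac{\alpha\Delta_2^2\Delta_\infty}{2\sigma^2}\Big\}.\tag{2}$$
It also inherits every $(\varepsilon,\delta)$ guarantee that $\mathcal A$ has for groups of size $k$.
- **(b)** If $\mathcal A$ is $\varepsilon$-DP or $\varepsilon$-GDP, the pipeline satisfies the same notion over $\mathcal L$ with parameter $(1+\lambda)\varepsilon$.
- **(c)** If $\mathcal A$ is also SRDP, then for every $\sigma\ge0$, including $\sigma=0$, the pipeline is $(\alpha,\inf_{c\ge1}\min\{B_1(c),B_2(c)\})$-RDP over $\mathcal L$.

*Proof sketch.* The replaced record contributes at most 1 to $\lambda_\sigma$, and the shared records contribute at most $\lambda$. Theorem 2 then gives the first term of (2) and part (b). These are the new bounds. The second term of (2) follows from the Gaussian mechanism and composition. Part (c) is the hybrid argument of Hu et al., with the observation that either hybrid may be used. Appendix B gives the details.

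**Comparison with Theorem A and group privacy.** For a general $\rho$-zCDP algorithm, Theorem A has no useful SRDP parameter to work with, and group privacy gives $(\Delta_\infty+1)^2\rho$. Theorem 3 gives at most $(\lambda+4)^2\rho$. For pure DP, Hu et al. obtain $(1+\Delta_2\Delta_\infty)\varepsilon$ for the Laplace and exponential mechanisms with 1-Lipschitz queries of sensitivity 1. Part (b) gives a bound of this form for every $\varepsilon$-DP algorithm, with $1/(\sigma\sqrt{2\pi})$ in place of the Lipschitz constant. Since $\mathcal A$ may be an adaptive composition, the data need to be dithered only once for all later analyses.

**Deleted records.** Hu et al. also allow $\pi_S$ to replace a record by a blank symbol. Let dithering leave blanks unchanged. The proof of (c) is then unaffected. In the group bound of (a), each shared record that is blank under only one of $\pi_S,\pi_{S'}$ adds one to $k$.

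## 4 Guarantees for Common Pre-Processing Algorithms

Table 1 substitutes into Theorem 3 the sensitivities reported by Hu et al. (2024, Section 4.1). Every entry applies to all downstream algorithms with the stated privacy guarantee.

**Table 1.** At noise scale $\sigma_1$ we have $\lambda=1$, so $k=4$ and $\varepsilon$-DP becomes $2\varepsilon$-DP. At scale $\sigma_2$, $\rho$-zCDP becomes $2\rho$-zCDP. Here $p$ is the number of affected records, $\eta$ is the quantization radius, and $\gamma$ is the eigengap parameter of Hu et al. For PCA, $n\ge101$.

| Pre-processing | $\Delta_2$ | $\Delta_\infty$ | $\sigma_1$ | $\sigma_2$ |
|---|---|---|---|---|
| Quantization | $\eta$ | $p$ | $\eta p/\sqrt{2\pi}$ | $\eta\sqrt{p/(2\rho)}$ |
| Mean imputation | $2/(n-p)$ | $p$ | $\sqrt{2/\pi}\;p/(n-p)$ | $\sqrt{2p/\rho}\,/(n-p)$ |
| PCA (rank reduction) | $12.2/(n\gamma)$ | $n$ | $12.2/(\gamma\sqrt{2\pi})$ | $12.2/(\gamma\sqrt{2\rho n})$ |

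For mean imputation with $p=o(n)$ and fixed $\rho$, both scales vanish as $n$ grows. For PCA, only $\sigma_2$ does.

Dithering moves the empirical distribution by at most $\sigma\sqrt d$ in expected 1-Wasserstein distance. Suppose a private synthetic data generator has expected Wasserstein error at most $e$ on every input. Its dithered version then has error at most $e+\sigma\sqrt d$ relative to the pre-processed data, and Theorem 3 covers the whole pipeline.

## 5 Necessity and Optimality of Dithering

### 5.1 Limitations of the unmodified pipeline

**Proposition 4.** For $1\le p<n$, mean imputation of $p$ missing values in $[-1,1]$, followed by a private count, can incur the full privacy loss of a group of size $p+1$.

*Proof.* Take $p$ missing records, $n-p-1$ zeros, and a last record equal to $-1$ or $+1$. After imputation, the number of positive records is $0$ or $p+1$ respectively. Releasing this count with the Laplace mechanism costs $(p+1)\varepsilon$. Releasing it with the Gaussian mechanism costs $(p+1)^2\rho$. ∎

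The smoothness hypothesis therefore cannot simply be deleted from Theorem A. For $n=10^6$ and $p=1000$, the pipeline above has privacy parameter $1001\varepsilon$. Dithering with $\sigma=8\cdot10^{-4}$ reduces this to at most $2\varepsilon$.

### 5.2 A lower bound for all randomizers

Let $\mathcal X=\mathcal Y$ be the unit ball. A *randomizer with distortion $r$* is a randomized map $R:\mathcal Y^n\to\mathcal Y^n$ such that $\mathbb E\|R(x)_i-x_i\|_2\le r$ for all $x$ and $i$. Its noise may depend on the data and be correlated across records. It may depend on all numerical parameters, but it is chosen before $\pi$ and $\mathcal A$.

**Theorem 5.** Let $d\ge3$, $1\le p<n$ and $0<\Delta\le1/2$, and let $R$ have distortion $r$. Put
$$c_d=\sqrt{\frac{d-2}{2\pi}},\qquad s=r+2c_d\Delta,\qquad \lambda_*=\frac{c_d\,\Delta\,p}{s},$$
and assume $s\le1/8$. In each case below there are an algorithm $\mathcal A$ and a pre-processing algorithm $\pi$, with sensitivities $(\Delta,p)$ over all datasets, that have the stated properties.

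- **(a)** Given $\rho>0$ and $\alpha>1$: $\mathcal A$ is $\rho$-zCDP, and the order-$\alpha$ RDP parameter of $\mathcal A\circ R\circ\pi$ is at least
$$\frac{\alpha\rho\,\lambda_*^2\,(1-8s)^2}{1+\alpha\rho p/2}.$$
- **(b)** Given $\varepsilon>0$: $\mathcal A$ is $\varepsilon$-DP, and the pure DP parameter of $\mathcal A\circ R\circ\pi$ is at least $(1-e^{-\varepsilon})(1-8e^\varepsilon s)\lambda_*$.

Dithering with $\sigma=r/\sqrt d$ has distortion $r$ and $\lambda=\sqrt{d/(2\pi)}\,\Delta p/r$. Suppose that $d\to\infty$, $\lambda\to\infty$, $r\to0$ and $\sqrt d\,\Delta/r\to0$. Then $\lambda_*/\lambda\to1$. Part (a) matches the upper bound $\alpha\rho(\lambda+4)^2$ up to a factor $1+o(1)$ when $\alpha\rho p\to0$. Part (b) matches $(1+\lambda)\varepsilon$ up to a factor $1+o(1)$ when $\varepsilon\to0$, with no further restriction on $p$.

Outside this limit, the two terms of (2) together determine the optimal zCDP parameter up to constants.

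**Corollary 6.** Let $d\ge3$, $1\le p<n$, $0<\rho\le1$ and $0<\sqrt d\,\Delta\le r\le1/32$. Let $\rho^*$ be the infimum, over randomizers with distortion $r$, of the worst zCDP parameter of $\mathcal A\circ R\circ\pi$ over all $\rho$-zCDP $\mathcal A$ and all $\pi$ with sensitivities $(\Delta,p)$. Then, with universal constants,
$$\rho^*=\Theta\Big(\rho+\frac{d\Delta^2}{r^2}\min\{\rho p^2,\;p\}\Big),$$
and dithering attains this rate.

## 6 Conclusion

Gaussian dithering replaces the SRDP hypothesis in the analysis of non-private pre-processing. It treats the private algorithm as a black box, and the distortion it introduces is asymptotically optimal among randomizers. As in Theorem A, the guarantee holds over the collection $\mathcal L$ on which the sensitivities are bounded. Two questions remain open: the best additive constant in Theorem 1, and whether the additive constant can be removed from Theorem 2 for zCDP, as it can for pure and Gaussian DP.

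## Appendix A. Proof of the Coupling Theorem (Theorem 1)

We prove a scalar inequality, lift it to a line and then to $\mathbb R^n$, and finally sum over Hamming layers.

### A.1 One-dimensional inequalities

**Lemma 7.** For all $u,z\in\mathbb R$,
$$\sqrt{2\pi}\,\varphi(z)\int_0^1e^{ut}\,dt\le e^u\,\Phi(z)+1-\Phi(z).$$

*Proof.* The case $u=0$ is immediate. Otherwise put $u=2a$ and multiply by $e^{-a}$. The claim becomes
$$e^{-z^2/2}\,\frac{\sinh a}{a}\le\cosh a+(2\Phi(z)-1)\sinh a.$$
This is invariant under $(a,z)\mapsto(-a,-z)$, so assume $a>0$. After dividing by $\sinh a$, we must show
$$e^{-z^2/2}/a+1-2\Phi(z)\le\coth a.$$
The derivative of the left side in $z$ is $-e^{-z^2/2}\big(z/a+\sqrt{2/\pi}\big)$, so its maximum is at $z=-a\sqrt{2/\pi}$. It remains to show that
$$H(a)=\coth a-\frac{e^{-a^2/\pi}}{a}-2\Phi\big(a\sqrt{2/\pi}\big)+1$$
is nonnegative. We have $H(0+)=H(\infty)=0$ and
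$$H'(a)=\frac{e^{-a^2/\pi}}{a^2}-\frac1{\sinh^2a}.$$
By Euler's product for $\sinh$, the sign of $H'(a)$ is the sign of
$$\frac{2}{a^2}\log\frac{\sinh a}{a}-\frac1\pi=\sum_{j\ge1}\frac{2}{a^2}\log\Big(1+\frac{a^2}{j^2\pi^2}\Big)-\frac1\pi .$$
Each summand decreases in $a$. So $H'$ changes sign at most once, and only from positive to negative. Since $H$ vanishes at both ends, $H\ge0$. ∎

**Lemma 8.** Let $h>0$ and $\beta\ge0$, and let $w:[0,1]\to(0,\infty)$ satisfy $(\log w)''=-\beta$. Suppose that $he^{\beta/8}/\sqrt{2\pi}\le\theta\le1$. For a Borel set $B\subseteq\mathbb R$, put $b(t)=\int_B\varphi(y-th)\,dy$. Then
$$\int_0^1w(t)\,b'(t)\,dt\le\theta\,\big[w(1)\,b(1)+w(0)\,(1-b(0))\big].$$

*Proof.* **Reduction to half-lines.** We use a variation-diminishing argument (Karlin, 1968). Define a signed measure on $[0,1]$ by
$$\nu=(1-\theta)\big(w(1)\delta_1-w(0)\delta_0\big)-w'(t)\,dt,$$
where $\delta_0,\delta_1$ are point masses. After integration by parts, the claim reads
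$$\int_B\kappa(y)\,dy\le\theta\,w(0),\qquad\text{where }\ \kappa(y)=\int\varphi(y-th)\,\nu(dt).$$

Let $t_*$ maximize $w$ on $[0,1]$. Since $w$ is log-concave and $\theta\le1$, the measure $\nu$ is nonpositive on $[0,t_*)$ and nonnegative on $(t_*,1]$. The ratio $\varphi(y-th)/\varphi(y-t_*h)$ decreases in $y$ for $t<t_*$, is constant for $t=t_*$, and increases for $t>t_*$. Hence $\kappa(y)/\varphi(y-t_*h)$ is nondecreasing. It follows that $\int_B\kappa$ is maximized by a set $B=(y_0,\infty)$ with $y_0\in[-\infty,\infty]$.

**Half-lines.** If $y_0$ is infinite, then $b'=0$ and the lemma holds. Otherwise $b(t)=\Phi(z_t)$ and $b'(t)=h\varphi(z_t)>0$, where $z_t=th-y_0$. Put $e^u=w(1)/w(0)$ and $N=\int_0^1e^{ut}dt$. Then
$$w(t)=w(0)\,e^{ut}e^{\beta t(1-t)/2}\le w(0)\,e^{\beta/8}e^{ut}.$$
By Lemma 7, and because $b(0)\le b(t)\le b(1)$,
$$b'(t)\le\frac{h}{\sqrt{2\pi}\,N}\big[e^ub(t)+1-b(t)\big]\le\frac{h}{\sqrt{2\pi}\,N}\big[e^ub(1)+1-b(0)\big].$$
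Multiplying the last two bounds and integrating over $t$ proves the lemma. ∎

### A.2 One step in $\mathbb R^n$

For a Borel set $E\subseteq\mathbb R^n$, let $M_i(E)$ be the union of the lines parallel to axis $i$ that meet both $E$ and $E^c$ in positive one-dimensional measure. This set is Borel by Fubini's theorem.

**Lemma 9.** Let $h\in(0,\infty)^n$ and $\mu_t=\mathcal N(th,I_n)$. Put $\theta_i=h_ie^{\|h\|_2^2/8}/\sqrt{2\pi}$, and assume $\theta_i\le1$ for all $i$. Then for every Borel set $E$ and every $t$,
$$\mu_{t+1}(E)-\mu_t(E)\le\sum_{i=1}^n\theta_i\Big[\mu_{t+1}\big(E\cap M_i(E)\big)+\mu_t\big(E^c\cap M_i(E)\big)\Big].$$

*Proof.* By translation, it suffices to compare $\mu_1$ with $\mu_0$. Fix $i$ and the other coordinates $y_{-i}$. Let $B$ be the corresponding section of $E$, and put
$$w(t)=\prod_{l\ne i}\varphi(y_l-th_l),\qquad b(t)=\int_B\varphi(y_i-th_i)\,dy_i .$$
The product rule for the density of $\mu_t$ and Fubini's theorem give
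$$\mu_1(E)-\mu_0(E)=\sum_i\int_{\mathbb R^{n-1}}\int_0^1w(t)\,b'(t)\,dt\,dy_{-i}.$$
On lines outside $M_i(E)$, the function $b$ is constant. On the remaining lines, apply Lemma 8 with $\beta=\sum_{l\neq i}h_l^2\le\|h\|_2^2$. Over these lines, $w(1)b(1)$ integrates to $\mu_1(E\cap M_i(E))$, and $w(0)(1-b(0))$ integrates to $\mu_0(E^c\cap M_i(E))$. ∎

### A.3 Summing over layers

**Lemma B (Strassen, 1965, Theorem 11, with inner regularity).** Let $\mu,\mu'$ be Borel probability measures on $\mathbb R^n$, and let $C\subseteq\mathbb R^n\times\mathbb R^n$ be closed. Suppose that for every compact $K$,
$$\mu'(K)\le\mu\{y:(y,y')\in C\text{ for some }y'\in K\}.$$
Then some coupling of $\mu$ and $\mu'$ is supported on $C$.

*Proof of Theorem 1.* **Reduction to $d=1$.** Rescale so that $\sigma=1$, and put $v_i=\|x_i-x_i'\|_2$. Couple the records with $v_i=0$ identically. Couple those with $v_i\ge\sqrt{2\pi}$ arbitrarily. Each of the latter adds at most 1 to $d_H$ and exactly 1 to $\lceil\lambda_\sigma\rceil$. In every remaining record, share the noise orthogonal to $x_i'-x_i$.

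It thus suffices to couple $\mathcal N(0,I_n)$ with $\mathcal N(v,I_n)$, where $0<v_i<\sqrt{2\pi}$ for all $i$. Write $\Lambda=\sum_iv_i/\sqrt{2\pi}$.

**Step size.** Put $m=\lceil\Lambda\rceil+1$ and $h=v/m$, and define $\mu_t$ and $\theta_i$ as in Lemma 9. Since $\|v\|_2^2\le2\pi\Lambda$ and $\Lambda\le m-1$,
$$\sum_i\theta_i\le\frac\Lambda m\exp\Big(\frac{\pi\Lambda}{4m^2}\Big)\le\Big(1-\frac1m\Big)e^{1/m}\le1.\tag{3}$$

**Layers.** Fix a nonempty compact set $K$. Let $F(y)=\min_{y'\in K}d_H(y,y')$ and $E_j=\{F\le j\}$. Each $E_j$ is a finite union of cylinders over compact sets, so it is closed. The relation $\{d_H\le m+1\}$ is also closed, and $m+1=\lceil\Lambda\rceil+2$. By Lemma B, it suffices to prove
$$\mu_m(E_0)\le\mu_0(E_{m+1}).$$

Put $t_j=m+1-j$. Using $\mu_{t_j}(E_{j-1})=\mu_{t_j}(E_j)-\mu_{t_j}(F=j)$ and telescoping,
$$\mu_m(E_0)-\mu_0(E_{m+1})=\sum_{j=1}^m\big[\mu_{t_j}(E_j)-\mu_{t_{j+1}}(E_j)\big]-\sum_{j=1}^{m+1}\mu_{t_j}(F=j).\tag{4}$$

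Any two points of an axis-parallel line are at Hamming distance at most 1, so their values of $F$ differ by at most 1. On each line making up $M_i(E_j)$, the function $F$ therefore takes exactly the values $j$ and $j+1$. In particular, for fixed $i$ the sets $M_i(E_j)$ are pairwise disjoint. By Lemma 9, the first sum in (4) is at most
$$\sum_i\theta_i\sum_{j=1}^m\Big[\mu_{t_j}\big(\{F=j\}\cap M_i(E_j)\big)+\mu_{t_{j+1}}\big(\{F=j+1\}\cap M_i(E_j)\big)\Big].$$

Fix $i$. In the inner sum, each measure $\mu_{t_j}$ is applied to at most two sets, namely $\{F=j\}\cap M_i(E_j)$ and $\{F=j\}\cap M_i(E_{j-1})$. These are disjoint subsets of $\{F=j\}$. So the inner sum is at most $\sum_{j=1}^{m+1}\mu_{t_j}(F=j)$. By (3), the right side of (4) is nonpositive. ∎

## Appendix B. Proofs of the Privacy Guarantees (Theorems 2 and 3)

**Lemma C (Mixtures).** Suppose that almost every pair $(P_\omega,Q_\omega)$ satisfies a common Rényi, $(\varepsilon,\delta)$ or GDP bound. Then their mixtures, taken with the same law of $\omega$, satisfy that bound.

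The three cases follow from joint convexity of $e^{(\alpha-1)D_\alpha}$, from linearity, and from concavity of $q\mapsto\Phi(\Phi^{-1}(q)+\varepsilon)$.

**Lemma D (Weak triangle inequality; Mironov, 2017).** For $\alpha>1$ and $c\ge1$,
$$D_\alpha(P\|P'')\le\frac{c\alpha-1}{c(\alpha-1)}D_{c\alpha}(P\|P')+D_{\frac{c\alpha-1}{c-1}}(P'\|P''),$$
where the last order is $\infty$ if $c=1$.

*Proof of (1).* We induct on $k$, proving (1) with $\varepsilon_1$ in place of $\varepsilon$. The case $k=1$ is trivial. For $k\ge2$, apply Lemma D with $c=k$, and apply the induction hypothesis at order $(k\alpha-1)/(k-1)$. Since $\varepsilon_1$ is nondecreasing, this bounds $\varepsilon_k(\alpha)$ by $\varepsilon_1(k\alpha)$ times
$$1+\frac{k-1}{k(\alpha-1)}+(k-1)+\frac{(k-1)(k-2)}{2k(\alpha-1)}=k+\frac{k-1}{2(\alpha-1)}.\qquad∎$$

### B.1 Proof of Theorem 2

**(a)** Take the coupling from Theorem 1. Projecting each record does not increase $d_H$. Hence $\mathcal A_\sigma(x)$ and $\mathcal A_\sigma(x')$ are mixtures, with the same weights, of outputs of $\mathcal A$ on datasets at Hamming distance at most $k$. Lemma C applies.

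**(b)** For pure DP, put $\Psi=\log$ and $J(q)=q$. For GDP, put $\Psi=\Phi^{-1}$ and $J=\varphi\circ\Phi^{-1}$. In both cases $\Psi'=1/J$, and $J$ is positive and concave on $(0,1)$. Privacy means that $\Psi$ of the probability of any event changes by at most $\varepsilon$ between neighbors.

Fix an event $O$. If it has probability 0 or 1 on one input, it has that probability on all inputs, so we exclude this case. By changing one record at a time and summing, it suffices to treat $x,x'$ that differ only in record $i$. Write $x_i'=x_i+\sigma v\mathbf e$, with $\mathbf e$ a unit vector and $v>0$.

Let $g(z)$ be the probability that $\mathcal A_\sigma(x)\in O$ when $\langle Z_i,\mathbf e\rangle$ is fixed to $z$ and all other noise is integrated out. Put $q_0=\inf g$ and $q_1=\sup g$. Lemma C, applied to $O$ and to its complement, gives $q_0,q_1\in(0,1)$ and
$$\Psi(q_1)-\Psi(q_0)\le\varepsilon.$$
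Let $Q(t)=\mathbb E\,g(Z+t)$ with $Z\sim\mathcal N(0,1)$. The two probabilities to be compared are $Q(0)$ and $Q(v)$. We may assume that $g$ is not almost everywhere constant, so that $q_0<Q(t)<q_1$.

Fix $t$, and define $z$ by $Q(t)=q_0+(q_1-q_0)\Phi(z)$. The next step is the Neyman–Pearson argument used in randomized smoothing (Cohen et al., 2019). The variable $G=(g(Z+t)-q_0)/(q_1-q_0)$ lies in $[0,1]$ and has mean $\Phi(z)$. Taking expectations in $(Z+z)(G-\mathbf 1\{Z>-z\})\le0$ gives $\mathbb E[ZG]\le\varphi(z)$. Hence
$$Q'(t)=\mathbb E[Z\,g(Z+t)]\le(q_1-q_0)\,\varphi(z).$$

Let $T$ be the tangent line to $J$ at $Q(t)$. By concavity, $T\ge J>0$ on $[q_0,q_1]$. With $e^u=T(q_1)/T(q_0)$,
$$\varepsilon\ge\int_{q_0}^{q_1}\frac{dq}{J(q)}\ge\int_{q_0}^{q_1}\frac{dq}{T(q)}=\frac{q_1-q_0}{T(q_0)\int_0^1e^{uy}\,dy}.$$
Combining the last two displays with Lemma 7,
$$Q'(t)\le\frac{\varepsilon}{\sqrt{2\pi}}\big[T(q_1)\Phi(z)+T(q_0)(1-\Phi(z))\big]=\frac{\varepsilon}{\sqrt{2\pi}}\,J(Q(t)).$$
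Thus $(\Psi\circ Q)'\le\varepsilon/\sqrt{2\pi}$. Since also $Q\in[q_0,q_1]$, we obtain
$$\Psi(Q(v))-\Psi(Q(0))\le\varepsilon\min\{1,v/\sqrt{2\pi}\}.$$
Exchanging $x$ and $x'$ gives the reverse bound. ∎

### B.2 Proof of Theorem 3

Let $S,S'\in\mathcal L$ differ at index $i_0$, and put $x=\pi_S(S)$ and $x'=\pi_{S'}(S')$. By Definition 2,
$$\sum_{i\ne i_0}\|x_i-x_i'\|_2\le\Delta_2\Delta_\infty,\qquad\sum_{i\ne i_0}\|x_i-x_i'\|_2^2\le\Delta_2^2\Delta_\infty .$$
The first inequality gives $\lambda_\sigma(x,x')\le1+\lambda$. Theorem 2 now yields the first term of (2), the $(\varepsilon,\delta)$ statement, and part (b).

For the second term of (2), also release $W=(x_i+\sigma Z_i)_{i\neq i_0}$. Its laws under $S$ and $S'$ are Gaussians with Rényi divergence at most $\alpha\Delta_2^2\Delta_\infty/(2\sigma^2)$. Given the same value of $W$, the two inputs to $\mathcal A$ differ only at $i_0$. By Lemma C, the conditional divergence of the outputs is at most $\varepsilon(\alpha)$. Adaptive composition (Mironov, 2017, Proposition 1) adds the two bounds, and discarding $W$ is post-processing.

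For (c), use the same noise on both inputs. The map $y\mapsto\Pi(y+\sigma Z_i)$ is 1-Lipschitz, so neither $d_H$ nor $d_{12}$ increases. By Lemma C, $\mathcal A_\sigma$ has the RDP and SRDP parameters of $\mathcal A$. Apply Lemma D through the hybrid dataset that agrees with $x$ at $i_0$ and with $x'$ elsewhere. This bounds $D_\alpha(\mathcal A_\sigma(x)\|\mathcal A_\sigma(x'))$ by $B_1(c)$. The opposite hybrid bounds the same divergence by $B_2(c)$. ∎

## Appendix C. Proofs of the Lower Bounds (Section 5.2)

### C.1 Proof of Theorem 5

We use a random instance and a correlation test, in the spirit of tracing attacks (Dwork et al., 2015).

**The instance.** Independently for $i\le p$, draw $X_i$ uniformly from the ball of radius $1/2$ and $U_i$ uniformly from the unit sphere. Put $X_i'=X_i+\Delta U_i$, and put $X_i=X_i'=0$ for $i>p$. Write $\omega=(X,U)$. Given $\omega$, let $Y\sim R(X)$ and $Y'\sim R(X')$. The count
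$$f_\omega(y)=\sum_{i\le p}\mathbf 1\{\langle U_i,y_i-X_i\rangle>0\}$$
changes by at most 1 between neighbors.

Every $\omega$ is realized by a pre-processing algorithm. Choose distinct raw records $z_1,\dots,z_n,z_n'$, and let $S=(z_1,\dots,z_n)$ and $S'=(z_1,\dots,z_{n-1},z_n')$. For $i\le p$, set $\pi_{S'}(z_i)=X_i'$, and set $\pi_T(z_i)=X_i$ for every dataset $T\ne S'$. Map all other records to 0. Two neighbors have different maps only if one of them is $S'$, and then at most $p$ shared records move, each by $\Delta$. So $\pi$ has sensitivities $(\Delta,p)$ over all datasets, and it sends $S,S'$ to $X,X'$.

**The count on $Y$.** Given $(X,Y)$, the $U_i$ are independent and uniform. The summands of $f_\omega(Y)$ are then independent, with means at most $1/2$. For $t\ge0$,
$$\mathbb E\,e^{tf_\omega(Y)}\le\Big(\frac{1+e^t}2\Big)^p\le e^{tp/2+t^2p/8}.\tag{5}$$

**Two geometric estimates.** Log-convexity of $\Gamma$ gives $\sqrt{y-1/2}\le\Gamma(y+1/2)/\Gamma(y)\le\sqrt y$ for $y>1/2$.

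First, let $V$ be uniform on the sphere. Its first coordinate $V^{(1)}$ has a density proportional to $(1-t^2)^{(d-3)/2}$, which is log-concave. The value of this density at 0 is $\Gamma(d/2)/(\sqrt\pi\,\Gamma((d-1)/2))\ge c_d$. The survival function of $|V^{(1)}|$ is therefore log-concave, with logarithmic derivative at most $-2c_d$ at 0. Hence
$$\mathbb P(|V^{(1)}|\ge t)\le e^{-2c_dt}\le\frac1{1+2c_dt}.$$
By symmetry, for every $z\in\mathbb R^d$,
$$\mathbb P(\langle V,z\rangle+\Delta>0)\ge\frac12+\frac{c_d\Delta}{\|z\|_2+2c_d\Delta}.\tag{6}$$

Second, let $\mathrm{vol}_d$ be the volume of the unit ball in $\mathbb R^d$. When a ball is shifted by $\Delta$, each chord parallel to the shift loses length at most $\Delta$. So the shift changes the uniform law on the ball of radius $1/2$, in total variation, by at most
$$2\Delta\,\frac{\mathrm{vol}_{d-1}}{\mathrm{vol}_d}\le2\Delta\sqrt{\frac{d+1}{2\pi}}\le4c_d\Delta .$$
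Thus the laws of $(X_i',U_i)$ and $(X_i,U_i)$ are within $4c_d\Delta$, and so are the laws of $X_i'$ and $X_i$.

Let $\xi_i$ be the total variation distance between the conditional law of $U_i$ given $X_i'$ and the uniform law. Then $\mathbb E\,\xi_i$ is the distance between the law of $(X_i',U_i)$ and the product of its marginals. Since $X_i$ and $U_i$ are independent, the triangle inequality gives $\mathbb E\,\xi_i\le8c_d\Delta$.

**The count on $Y'$.** The randomizer sees $\omega$ only through $X'$. Given $(X',Y')$, the $U_i$ are therefore independent, and $U_i$ has its conditional law given $X_i'$. Moreover,
$$\langle U_i,Y_i'-X_i\rangle=\langle U_i,Y_i'-X_i'\rangle+\Delta.$$
By (6), the summands of $f_\omega(Y')$ are conditionally independent, with means
$$q_i\ge\frac12+a_i-\xi_i,\qquad a_i=\frac{c_d\Delta}{\|Y_i'-X_i'\|_2+2c_d\Delta}\in\Big(0,\frac12\Big].\tag{7}$$
Jensen's inequality and the distortion bound give $\mathbb E\,a_i\ge c_d\Delta/s$. Consequently,
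$$\sum_i\mathbb E\,a_i\ge\lambda_*,\qquad\sum_i\mathbb E\,\xi_i\le8s\lambda_*,\qquad\mathbb E f_\omega(Y')-\frac p2\ge g:=(1-8s)\lambda_*.\tag{8}$$

**Part (a).** Let $\mathcal A(y)=f_\omega(y)+\mathcal N(0,1/(2\rho))$, which is $\rho$-zCDP. Let $P_\omega$ and $P'_\omega$ be the laws of the pipeline's output $o$ on $S$ and $S'$. For $t\ge0$, Hölder's inequality gives
$$D_\alpha(P'_\omega\|P_\omega)\ge\frac{\alpha}{\alpha-1}\log\mathbb E_{P'_\omega}e^{(\alpha-1)to}-\log\mathbb E_{P_\omega}e^{\alpha to}.$$
Evaluate the Gaussian factors, and apply Jensen's inequality to the first term. The right side is then at least
$$\alpha t\,\mathbb E[f_\omega(Y')\mid\omega]-\frac{\alpha t^2}{4\rho}-\log\mathbb E\big[e^{\alpha tf_\omega(Y)}\mid\omega\big].$$
By (5), (8) and concavity of the logarithm, the average of this expression over $\omega$ is at least
$$\alpha tg-\frac{\alpha t^2}{4\rho}-\frac{\alpha^2t^2p}8 .$$
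At $t=2\rho g/(1+\alpha\rho p/2)$, this equals $\alpha\rho g^2/(1+\alpha\rho p/2)$. Some $\omega$ attains at least the average.

**Part (b).** Let $\mathcal A(y)=f_\omega(y)+\mathrm{Lap}(1/\varepsilon)$, which is $\varepsilon$-DP. It satisfies $\mathbb P(\mathcal A(y)\ge p)=\frac12e^{\varepsilon(f_\omega(y)-p)}$. For some $\omega$, the ratio of the probabilities of this event on $S'$ and $S$ is at least
$$\mathbb E\,e^{\varepsilon f_\omega(Y')}\big/\,\mathbb E\,e^{\varepsilon f_\omega(Y)}.$$

Put $\ell(q)=\log(1+(e^\varepsilon-1)q)$. By conditional independence, Jensen's inequality and (5), the logarithm of this ratio is at least $\sum_i\big(\mathbb E\,\ell(q_i)-\ell(1/2)\big)$. On $[0,1]$ we have $1-e^{-\varepsilon}\le\ell'\le e^\varepsilon-1$. So (7) gives
$$\ell(q_i)-\ell(1/2)\ge(1-e^{-\varepsilon})\,a_i-(e^\varepsilon-1)\,\xi_i.$$
Taking expectations, summing and using (8) gives $(1-e^{-\varepsilon})(1-8e^\varepsilon s)\lambda_*$. ∎

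### C.2 Proof of Corollary 6

Put $\lambda=\sqrt{d/(2\pi)}\,\Delta p/r$. We must show that $\rho^*=\Theta(\rho+\lambda^2\min\{\rho,1/p\})$.

For the upper bound, dither with $\sigma=r/\sqrt d$. By (2),
$$\rho^*\le\min\{(\lambda+4)^2\rho,\ \rho+\pi\lambda^2/p\}\le32\big(\rho+\lambda^2\min\{\rho,1/p\}\big).$$

For the lower bound, the hypotheses give $s\le2r\le1/16$ and $c_d\ge\sqrt{d/(6\pi)}$. Hence $\lambda_*^2(1-8s)^2\ge\lambda^2/48$. Dividing the bound of Theorem 5(a) by $\alpha$ and letting $\alpha\downarrow1$,
$$\rho^*\ge\frac{\rho\lambda^2}{48(1+\rho p/2)}\ge\frac{\lambda^2}{72}\min\{\rho,1/p\}.$$

It remains to show that $\rho^*\ge\rho/2$. Let $\pi$ be the identity. Take neighbors whose last records are $-\mathbf e$ and $\mathbf e$, for a unit vector $\mathbf e$, and let $f(y)=\mathbf 1\{\langle y_n,\mathbf e\rangle>0\}$. By Markov's inequality, the means of $f$ after randomization are at most $r$ and at least $1-r$ respectively. Repeat the calculation of part (a) with $p=1$ and $g=1-2r$, using Hoeffding's lemma in place of (5). Letting $\alpha\downarrow1$ gives
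$$\rho^*\ge\frac{\rho(1-2r)^2}{1+\rho/2}\ge\frac\rho2.\qquad∎$$
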